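# The last time to buy in robust utility maximization with transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust investment problem of Chau and Rásonyi, in which one strategy must serve a family of price processes on a single probability space. Prices are of Black–Scholes type, with volatility in a convex set of deterministic functions that are uniformly bounded above and away from zero. For utilities on the positive axis, no admissible strategy increases its position after time 0 if and only if this set is Gaussian bounded on no time interval. This happens for every volatility band, however narrow, and for Hölder balls exactly when the exponent is at most 1/2. For such sets and for bounded-above utilities on the real line, we give a threshold criterion for purchases. For a band it yields an explicit last time to buy, which is 0 for exponential utility. Consequently, the known existence theorems cannot be complemented, in their generality, by a minimax identity or by continuity of the value as uncertainty vanishes.

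## 1 Introduction

This paper asks how much trading remains possible for the worst-case investor of Chau and Rásonyi [5]. In their framework, uncertainty is a family of price processes on one filtered probability space, and the investor holds the same number of shares in every model. Under proportional transaction costs, Theorems 3.6 and 4.7 of [5] provide an optimal strategy with no structural condition on the family. The framework has been extended to prices with jumps [6] and to super-replication [4], and it has a frictionless discrete-time counterpart [12].

When uncertainty is described by a set of priors, more is known for frictionless markets of Black–Scholes type. There is a worst-case model, and the robust investor follows Merton's rule for it; see [2], [10]. One may hope to complete the theorems of [5] by a minimax identity, or at least by continuity of the value when the family shrinks to one model. We show that both fail already in Example 2.4 of [5], where drift and volatility vary in intervals. We also identify the property of the family that is responsible.

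We take one risky asset, a bounded deterministic drift, and a convex set $\Sigma$ of deterministic volatility functions with values in $[\underline\sigma,\overline\sigma]$, where $0<\underline\sigma<\overline\sigma$. The relevant notion is Dudley's Gaussian boundedness (GB), that is, almost sure boundedness of the Wiener integrals indexed by $\Sigma$.

First, for utilities on $\mathbb R_+$, all admissible strategies are sell-only after time 0 if and only if $\Sigma$ is GB on no interval (Theorem 3.1). If such a set is shrunk homothetically to a point, the value converges to that of an investor who may only buy at time 0. If $\Sigma$ is GB on $[0,T]$, it converges to the single-model value (Theorem 3.3).

Second, allowing debt does not remove the obstruction. Let $U$ be a utility on $\mathbb R$ satisfying the assumptions of [5], and let $\Sigma$ be GB on no interval. We define an index $\Lambda_t$ comparing the Gaussian complexity of $\Sigma$ with the aversion to losses. Finite worst-case utility forbids purchases after $t$ if $\Lambda_t>1$, and permits one at $t$ if $\Lambda_t<1$ (Theorem 4.4). In Example 2.4 of [5] the last time to buy is

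$$t^*=\frac{2}{\kappa\,(\overline\sigma-\underline\sigma)^2},\qquad \kappa=\limsup_{y\to\infty}\frac{\log(-U(-y))}{(\log y)^2}.$$

Third, consider that example with logarithmic or exponential utility, and suppose the lowest drift lies in $(0,\overline\sigma^2/2)$. The robust certainty equivalent stays bounded as $T\to\infty$. In every individual model it grows at least linearly, on the logarithmic scale for logarithmic utility (Corollary 4.7). This holds for every transaction cost and every positive width of the band.

The closest earlier observation we know is Remark 3.12 of [12]: the discrete-time problem is trivial if all adapted price processes are allowed. Our families consist of uniformly elliptic models that may be arbitrarily close to one another. Trivial strategies also arise in super-replication under transaction costs [13], [9], [7]. There the cause is the support of the price together with a claim to be dominated. Here no claim is involved, and each model separately permits unlimited rebalancing. Bartl, Neufeld and Park [1] study vanishing uncertainty on a fixed probability space for additive dynamics, bounded positions and objectives of polynomial growth. In that regime the value is continuous.

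Our argument rests on the following fact. If $\Sigma$ is GB on no interval, countably many of the models, evaluated on the same Brownian path, approximate every positive continuous path with the right starting point. For utilities on $\mathbb R$ we count how many models are needed to produce a loss of a given size. The converse uses an exhaustion argument of the kind familiar from Nikishin's theorem [11]. Gaussian concentration is standard, and so is the role of the exponent 1/2 for Gaussian boundedness of Hölder balls [8].

Section 2 sets up the market. Sections 3 and 4 treat utilities on $\mathbb R_+$ and on $\mathbb R$, and Section 5 concludes. The Gaussian lemmas are proved in Section 6.

## 2 The market model

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial, and let $B$ be an $(\mathcal F_t)$-Brownian motion. Fix $\lambda\in(0,1)$ and $0<\underline\sigma<\overline\sigma$, and put $b:=\overline\sigma^2T$. We write $Y^f_t:=\int_0^tf\,dB$, and $\|\cdot\|$ is the supremum norm.

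A model is a pair $\theta=(\mu,\sigma)$ of bounded predictable processes with $\underline\sigma\le\sigma\le\overline\sigma$. Its ask price is

$$S^\theta_t=\exp\Big(Y^\sigma_t+\int_0^t(\mu_s-\sigma_s^2/2)\,ds\Big),$$

and its bid price is $(1-\lambda)S^\theta$. The riskless asset has price 1.

As in [5], a strategy is a triple $H=(H^\uparrow,H^\downarrow,H_0)$. Here $H_0\in\mathbb R$, and $H^\uparrow,H^\downarrow$ are adapted, nondecreasing, right-continuous and zero at 0. The position is $\phi=H_0+H^\uparrow-H^\downarrow$, and we always require $\phi_T=0$. Define a random signed measure on $(0,T]$ by

$$\nu_H:=dH^\uparrow-(1-\lambda)dH^\downarrow=d\phi+\lambda\,dH^\downarrow=(1-\lambda)\,d\phi+\lambda\,dH^\uparrow. \tag{1}$$

For initial capital $x$, the cash account and the liquidation value are

$$W^x_t(\theta,H)=x-H_0^++(1-\lambda)H_0^--\int_{(0,t]}S^\theta d\nu_H,\qquad W^{x,liq}_t=W_t^x+(1-\lambda)\phi_t^+S^\theta_t-\phi_t^-S_t^\theta .$$

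Terminal wealth is $X^\theta(H):=W^x_T(\theta,H)$. By (1),

$$X^\theta(H)\le W^x_t(\theta,H)+(1-\lambda)\int_{(t,T]}S^\theta\,d(-\phi). \tag{2}$$

For a family $\Theta$ of models, the robust problem is

$$u(x):=\sup_{H\in\mathcal A(x)}\ \inf_{\theta\in\Theta}EU(X^\theta(H)),$$

with $\mathcal A(x)$ specified below. An expectation is $-\infty$ if the negative part is not integrable. We write $u^\theta(x)$ for the value of the family $\{\theta\}$.

**Definition 2.1.** A strategy is *sell-only after $t$* if $\phi$ is a.s. nonincreasing on $[t,T]$. By (1), this holds if $\nu_H\le0$ on $(t,T]$ a.s.

**Assumption 2.2.** Unless stated otherwise, $\Theta=\{\mu\}\times\Sigma$. Here $\mu$ is a bounded deterministic function, and $\Sigma$ is a nonempty convex set of measurable functions $[0,T]\to[\underline\sigma,\overline\sigma]$. We fix $\sigma_0\in\Sigma$ and write $S^\sigma$, $X^\sigma$.

If $\sigma$ and $\sigma+g$ belong to $\Sigma$, then

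$$\|\log S^{\sigma+g}-\log S^\sigma-Y^g\|\le\overline\sigma T\|g\|. \tag{3}$$

**Definition 2.3.** For an interval $I$ and a finite nonempty set $F$ of functions, put

$$r_I(F):=E\max_{f\in F}\int_If\,dB,\qquad R_I(N):=\sup\{r_I(F):F\subset\Sigma,\ |F|\le N\},\qquad R_t:=R_{[0,t]}.$$

The set $\Sigma$ is *GB on $I$* if $\sup_NR_I(N)<\infty$. It is *nowhere GB* if it is GB on no interval of positive length.

The quantity $r_I(F)$ is unchanged by translating $F$ and is multiplied by $\delta$ when $F$ is dilated by $\delta>0$. By conditional Jensen, it increases with $I$.

**Example 2.4.** Let $\Sigma^{band}$ consist of all measurable functions with values in $[\underline\sigma,\overline\sigma]$. Let $\Theta^{box}$ consist of all predictable pairs with values in $[\underline\mu,\overline\mu]\times[\underline\sigma,\overline\sigma]$. The latter is Example 2.4 of [5], and it contains $\{\underline\mu\}\times\Sigma^{band}$.

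**Example 2.5.** For $\alpha\in(0,1]$ and $L>0$, let $\Sigma^{\alpha,L}$ consist of those $\sigma\in\Sigma^{band}$ with $|\sigma_s-\sigma_t|\le L|s-t|^\alpha$ for all $s,t$. This set is compact in the supremum norm.

**Lemma 2.6.** *Let $d:=(\overline\sigma-\underline\sigma)/2$ and $0<t\le T$.*

1. *$\Sigma^{band}$ is nowhere GB, and $R_t(N)\sim d\sqrt{2t\log N}$ as $N\to\infty$.*
2. *$\Sigma^{\alpha,L}$ is GB on $[0,T]$ if $\alpha>1/2$, and nowhere GB if $\alpha\le1/2$.*
3. *For $\Sigma^{\alpha,L}$, the quantity $\limsup_N R_t(N)/\log\log N$ is infinite if $\alpha<1/2$. It lies in $[Lt/22,\,3Lt/2]$ if $\alpha=1/2$.*

The proof is in Subsection 6.3.

In every model, $dQ/dP=\mathcal E(-\int(\mu/\sigma)\,dB)_T$ defines a martingale measure whose density has moments of all real orders. Hence the existence theorems of [5] apply to our families for logarithmic and power utilities, and for all utilities of Section 4.

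## 3 Utility functions on $\mathbb R_+$

In this section $x>0$, and $U:(0,\infty)\to\mathbb R$ is nondecreasing and concave, with $U(0):=U(0+)$. The set $\mathcal A(x)$ consists of the strategies with $W^{x,liq}_t(\theta,H)\ge0$ a.s. for all $t$ and $\theta$.

A *liquidation strategy* is one with $H^\uparrow=0$ and $0\le H_0\le x$. It is admissible in every model.

**Theorem 3.1.** *Under Assumption 2.2, the following are equivalent.*

*(a) $\Sigma$ is nowhere GB.*

*(b) Every $H\in\mathcal A(x)$ is sell-only after time 0.*

*In that case every $H\in\mathcal A(x)$ has $0\le H_0\le x$, and the liquidation strategy with the same position yields at least as much in every model.*

*Proof.* Assume (a), let $H\in\mathcal A(x)$, and put $x_0:=W_0^x$, a constant. For each $\sigma$ we have $\int S^\sigma d\nu_H\le x_0$ a.s. By Corollary 6.3, on one event of probability one,

$$\int_{(0,T]}z\,d\nu_H\le x_0\quad\text{for every positive continuous } z \text{ with } z_0=1 .$$

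Take $z_s=e^{-ns}+k\psi_s$, where $k\ge0$ and $\psi\ge0$ is continuous with $\psi_0=0$. Letting $n\to\infty$ gives $k\int\psi\,d\nu_H\le x_0$. Letting $k\to\infty$ shows $\nu_H\le0$, and taking $k=0$ shows $x_0\ge0$.

Thus (b) holds. Moreover $H_0\ge\phi_T=0$ and $x-H_0=x_0\ge0$. The last assertion is (2) with $t=0$.

Conversely, suppose $\Sigma$ is GB on an interval $[a,a']$. Shrinking it, we may assume $0<a<a'<T$. The $\mathcal F_{a'}$-measurable variable

$$\xi:=\operatorname*{ess\,sup}_{\sigma\in\Sigma}S^\sigma_{a'}/S^\sigma_a$$

is positive and finite. Indeed, it is a supremum over a countable subfamily, and the supremum of the corresponding Wiener integrals is integrable by monotone convergence.

Buy $x$ shares at time 0 and sell them at $a$. Then buy $(1-\lambda)x/\xi$ shares at $a'$ and sell them at $T$. Cash and position are nonnegative in every model, so this strategy is admissible. Hence (b) fails. $\square$

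In particular, every admissible strategy for $\Theta^{box}$ is sell-only after time 0.

**Remark 3.2.** Credit lines do not help, even if they depend on the model. Suppose $\Sigma$ is nowhere GB and closed in $L^2[0,T]$, and that each $X^\sigma(H)$ is bounded below. The sets $\{\sigma:X^\sigma(H)\ge-n\text{ a.s.}\}$ are closed and cover $\Sigma$. By Baire's theorem, one of them contains a set $\sigma_1+\delta(\Sigma-\sigma_1)$ with $\sigma_1\in\Sigma$ and $\delta>0$. This set is convex and nowhere GB, so the proof above gives $\nu_H\le0$ again.

We next let the uncertainty vanish. For $\delta\in[0,1]$, let $u_\delta(x)$ be the value for $\Sigma_\delta:=\sigma_0+\delta(\Sigma-\sigma_0)$. Let $u_0^\downarrow(x)$ be the supremum of $EU(X^{\sigma_0}(H))$ over liquidation strategies.

**Theorem 3.3.** *Let Assumption 2.2 hold.*

*(i) If $\Sigma$ is GB on $[0,T]$, then $u_\delta(x)\to u_0(x)$ as $\delta\downarrow0$.*

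*(ii) If $\Sigma$ is nowhere GB, then $u_\delta(x)\le u_0^\downarrow(x)$ for every $\delta>0$, and $u_\delta(x)\to u^\downarrow_0(x)$ as $\delta\downarrow0$.*

*Proof.* (i) Clearly $u_\delta\le u_0$. Let $\Sigma'$ be a countable $L^2$-dense subset of $\Sigma$ containing $\sigma_0$, and set

$$\xi_t:=\sup_{\sigma\in\Sigma'}\sup_{s\le t}|Y^{\sigma-\sigma_0}_s|.$$

This process is adapted and nondecreasing, and $E\xi_T<\infty$ by Lemma 6.1. By density and (3), each $\sigma\in\Sigma_\delta$ satisfies, a.s. for all $t$,

$$\sup_{s\le t}|S^\sigma_s-S^{\sigma_0}_s|\le e^\delta_t:=\big(\exp(\delta(\xi_t+b))-1\big)\max_{s\le t}S^{\sigma_0}_s .$$

Let $H$ be admissible for $\sigma_0$. Put $X:=X^{\sigma_0}(H)$ and $|H|_t:=|H_0|+H^\uparrow_t+H^\downarrow_t$, and fix $\rho\in(0,1)$. The liquidation value of $(1-\rho)H$ is at least $\rho x$ in model $\sigma_0$. At time $t$ it differs from the one in model $\sigma$ by at most $2e_t^\delta|H|_t$.

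Define the stopping time

$$\tau:=\inf\{t\in[0,T]:2e^\delta_t|H|_t>\rho x/2\},\qquad\inf\emptyset=\infty .$$

Then $P(\tau=\infty)\to1$ as $\delta\downarrow0$. Since $\mathcal F_0$ is trivial, $\tau>0$ a.s. for small $\delta$.

Follow $(1-\rho)H$ strictly before $\tau$, and close the position at $\tau$. Prices are continuous, so closing realizes the left limit of the liquidation value. In every model of $\Sigma_\delta$, the resulting liquidation value therefore stays at least $\rho x/2$. On $\{\tau=\infty\}$ its terminal value is at least $(1-\rho)X+\rho x/2$. Fatou's lemma and concavity give

$$\liminf_{\delta\downarrow0}u_\delta(x)\ge EU\big((1-\rho)X+\rho x/2\big)\ge(1-\rho)EU(X)+\rho U(x/2).$$

Let $\rho\downarrow0$ and take the supremum over $H$.

(ii) For $\delta>0$ the set $\Sigma_\delta$ is nowhere GB, so the inequality follows from Theorem 3.1. Let $H$ be a liquidation strategy, and take any $\sigma_n\in\Sigma_{\delta_n}$ with $\delta_n\to0$. The variables $X^{\sigma_n}((1-\rho)H)$ are at least $\rho x$, and they converge in probability to $(1-\rho)X^{\sigma_0}(H)+\rho x$. Fatou's lemma and concavity conclude as in (i). $\square$

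Corollary 4.7 shows that $u_0-u_0^\downarrow$ can be arbitrarily large.

## 4 Utility functions on $\mathbb R$

In this section $x\in\mathbb R$. We use the assumptions and the admissible class of [5, Section 4].

**Assumption 4.1.** The function $U:\mathbb R\to\mathbb R$ is nondecreasing, concave and bounded above, with $U(0)=0$. Moreover, $U(z)/z\to\infty$ as $z\to-\infty$, and $V(y):=\sup_z(U(z)-zy)$ satisfies $\limsup_{y\to\infty}V(2y)/V(y)<\infty$.

It follows that $V$ is bounded near 0 and grows at most polynomially.

A consistent price system for $\theta$ is a pair $(\tilde S,Q)$, where $Q\sim P$ and $\tilde S$ is a $Q$-local martingale with $(1-\lambda)S^\theta\le\tilde S\le S^\theta$. A strategy $H$ belongs to $\mathcal A(x)$ if $W^x(\theta,H)+\phi\tilde S$ is a $Q$-supermartingale for every $\theta\in\Theta$ and every such pair with $EV(dQ/dP)<\infty$.

**Remark 4.2.** Suppose a strategy consists of finitely many long round trips at deterministic times, and that each purchase involves a bounded number of shares or a bounded amount of money. Then it is admissible. Indeed, $\tilde S$ is a positive $Q$-supermartingale and $S^\theta\le\tilde S/(1-\lambda)$. So each round trip contributes a $Q$-supermartingale minus nonnegative $Q$-integrable costs.

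The loss function $\ell(y):=-U(-y)$, $y\ge0$, is convex, and

$$\ell(ay)\ge a\,\ell(y),\qquad a\ge1. \tag{4}$$

For integers $N\ge1$, let $y_N$ be the unique solution of $\ell(y_N)=N$. Then $y_N\to\infty$. Define

$$\Lambda_t:=\limsup_{N\to\infty}\frac{R_t(N)}{\log y_N}\in[0,\infty].$$

This index is nondecreasing in $t$. It depends on neither $\mu$, $\lambda$ nor $x$.

The following lower bound says that a purchase after $t$ exposes the investor to a loss of size about $e^{R_t(N)}$, with probability of order at least $1/N$.

**Proposition 4.3.** *Let Assumption 2.2 hold with $\Sigma$ nowhere GB. Let $0<t<T$ and $0<\eta<1$, and let $H$ be a strategy with $P(\nu_H^+((t,T])>0)>0$. Then there is $c>0$ such that, for every finite nonempty $F\subset\Sigma$, some $\sigma\in\Sigma$ satisfies*

$$P\Big(\int_{(0,T]}S^\sigma d\nu_H\ge\exp\big((1-\eta)\,r_{[0,t]}(F)\big)\Big)\ge\frac c{|F|}.$$

*Proof.* *Step 1: locating the purchase.* Consider the continuous functions $\psi:[0,T]\to[0,1]$ that vanish on $[0,t]$. A finite signed measure that gives a nonpositive integral to each member of a countable dense set of them is nonpositive on $(t,T]$. Hence there are a deterministic $\psi$ of this kind and $m\ge1$ such that

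$$A_0:=\Big\{\int\psi\,d\nu_H\ge1/m,\ \ |\nu_H|((0,T])\le m\Big\}$$

has positive probability. Write $P(A_0)=3p$.

*Step 2: raising the price.* Given $F$, put $r:=r_{[0,t]}(F)$ and $a:=(1-\eta)r$. Let $\hat\sigma$ maximize $Y^\sigma_t$ over $F$, with ties broken in a fixed order. Set

$$\sigma':=(1-\eta)\hat\sigma+\eta\sigma_0,\qquad Z:=e^{-a}S^{\sigma'}.$$

The index $\sigma'$ takes finitely many values, and $S^{\sigma'}$ means the path of the selected model. No anticipating integral is involved. We have

$$\log Z_s=(1-\eta)(Y^{\hat\sigma}_s-r)+\eta Y_s^{\sigma_0}+\int_0^s(\mu-\sigma'^2/2)\,du .$$

By Lemma 6.1, $\log Z_t$ and $(\sup_{s\le t}\log Z_s)^+$ are bounded in $L^2$, uniformly in $F$. Since $\sigma'$ is $\mathcal F_t$-measurable,

$$E|Y^{\sigma'}_{s'}-Y^{\sigma'}_s|^4\le3\overline\sigma^4|s'-s|^2,\qquad s,s'\in[t,T].$$

By Kolmogorov's tightness criterion, there are a compact set $K_0\subset C[t,T]$ and a constant $C$, both independent of $F$, such that

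$$A_1:=\{\|Z\|\le C,\ (\log Z)|_{[t,T]}\in K_0\}$$

has probability at least $1-p$.

*Step 3: shaping the price after $t$.* Put $k:=m(1+(C+1)m)$. For $\zeta\in K_0$, let $h_\zeta$ equal 0 on $[0,t]$ and $\log(1+k\psi e^{-\zeta})$ on $[t,T]$. These functions form a compact set $K$ of continuous paths starting at 0. Choose $0<\varepsilon\le\min(\eta,p)$ with

$$(e^{(1+b)\varepsilon}-1)(C+k)\le1 .$$

Lemma 6.2 gives a finite set $G\subset\varepsilon(\Sigma-\sigma_0)$ and an event $A_2$ of probability at least $1-p$, on which $\{Y^g:g\in G\}$ approximates every member of $K$ within $\varepsilon$. Neither depends on $F$.

On $A_0\cap A_1\cap A_2$, put $\zeta:=(\log Z)|_{[t,T]}$ and choose $g\in G$ with $\|Y^g-h_\zeta\|\le\varepsilon$. By convexity,

$$\sigma:=\sigma'+g=(1-\eta)\hat\sigma+\eta(\sigma_0+g/\eta)\in\Sigma .$$

Since $Ze^{h_\zeta}=Z+k\psi$, inequality (3) gives $e^{-a}S^\sigma=(Z+k\psi)e^{\rho}$ for a path $\rho$ with $\|\rho\|\le(1+b)\varepsilon$. Thus $\|e^{-a}S^\sigma-k\psi\|\le C+1$, and

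$$e^{-a}\int S^\sigma d\nu_H\ge\frac km-(C+1)m=1 .$$

The event $A_0\cap A_1\cap A_2$ has probability at least $p$, and $\sigma$ takes at most $|F||G|$ values. One of these values satisfies the claim with $c=p/|G|$. $\square$

**Theorem 4.4.** *Let Assumptions 2.2 and 4.1 hold, and let $0<t<T$.*

*(i) Suppose $\Sigma$ is nowhere GB and $\Lambda_t>1$. Then every strategy $H$ with $\inf_\sigma EU(X^\sigma(H))>-\infty$ has $\nu_H\le0$ on $(t,T]$ a.s. In particular, every optimal strategy is sell-only after $t$.*

*(ii) Suppose $\Lambda_t<1$. Then there are events $A\in\mathcal F_t$, of probability arbitrarily close to 1, with the following property. For every $q>0$, buying $q$ shares at $t$ on $A$ and selling them at $T$ is admissible and has finite worst-case utility.*

*(iii) Suppose $\Lambda_t<1$, and that $U$ is differentiable at $x$ with $U'(x)>0$. For every $t'\in(0,t)$ there is a piecewise constant drift $\mu$ for which no optimal strategy is sell-only after $t'$.*

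*Proof.* (i) Suppose $\nu_H^+((t,T])>0$ with positive probability. Choose $\eta\in(0,1)$ and $\varepsilon>0$ with $(1-\eta)\Lambda_t>1+\varepsilon$. For arbitrarily large $N$ there is $F\subset\Sigma$ with $|F|\le N$ and

$$(1-\eta)\,r_{[0,t]}(F)\ge(1+\varepsilon)\log y_N .$$

Since $W_0^x$ is a constant, Proposition 4.3 gives, for large such $N$, a model $\sigma$ with

$$P\big(X^\sigma(H)\le-\tfrac12y_N^{1+\varepsilon}\big)\ge c/N .$$

By (4), $\ell(\frac12y_N^{1+\varepsilon})\ge\frac12y_N^\varepsilon N$ for large $N$. Therefore $EU(X^\sigma(H))\le\sup U-\frac c2y_N^\varepsilon$, which tends to $-\infty$. This is a contradiction. Optimal strategies have finite worst-case utility because $u(x)\ge U(x)$.

(ii) Take $\Lambda_t<\gamma<\gamma'<1$. For large integers $j$, put $N_j:=\lceil\ell(e^j)\rceil$. By (4), $N_j\le\ell(2e^j)$. Hence $\log y_{N_j}\le j+1$ and $R_t(N_j)\le\gamma(j+1)$.

Fix such a $j$ and let $E^j_\sigma:=\{Y^\sigma_t>\gamma'j\}$. Select models one after another, for as long as possible, so that each new event $E^j_\sigma$ adds more than $1/N_j$ to the probability of the union of those already selected. This stops after fewer than $N_j$ steps. The resulting union $D_j\in\mathcal F_t$, possibly empty, satisfies

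$$P(E^j_\sigma\setminus D_j)\le1/N_j\qquad\text{for all }\sigma\in\Sigma .$$

By Lemma 6.1, for large $j$,

$$P(D_j)\le\exp\Big(-\frac{(\gamma'j-\gamma(j+1))^2}{2b}\Big),$$

which is summable. Let $A$ be the complement of $\bigcup_{j\ge j_0}D_j$. Then $P(A)\to1$ as $j_0\to\infty$, and

$$P(A\cap\{Y_t^\sigma>\gamma'j\})\le1/\ell(e^j),\qquad j\ge j_0,\ \sigma\in\Sigma .$$

On $\{Y^\sigma_t\le\gamma'(j+1)\}$ we have $|x|+qS^\sigma_t\le Ce^{\gamma'j}$, with $C$ independent of $\sigma$ and $j\ge0$. For large $j_1$, (4) gives

$$E\big[\ell(|x|+qS_t^\sigma);\,A\cap\{Y^\sigma_t>\gamma'j_1\}\big]\le\sum_{j\ge j_1}\frac{\ell(Ce^{\gamma'j})}{\ell(e^j)}\le C\sum_{j\ge j_1}e^{-(1-\gamma')j}.$$

Consequently

$$\{\ell(|x|+qS^\sigma_t)1_A:\sigma\in\Sigma\}\ \text{ is uniformly integrable.} \tag{5}$$

Terminal wealth equals $x$ off $A$ and is at least $x-qS_t^\sigma$ on $A$. So the worst-case utility is finite. Admissibility follows from Remark 4.2.

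(iii) Define $M$ by $(1-\lambda)e^M=2$. Let $\mu$ equal $0$ on $[0,t']$, $-M/(t-t')$ on $(t',t]$, and $M/(T-t)$ on $(t,T]$.

We first show $u(x)>U(x)$. Take $A$ from (ii) with $P(A)>0$, and put $\Gamma_\sigma:=1_A((1-\lambda)S^\sigma_T-S^\sigma_t)$. These variables are bounded in $L^2$. By Cauchy–Schwarz,

$$E\Gamma_\sigma=E[1_AS_t^\sigma]\ge\frac{P(A)^2}{E[1/S_t^\sigma]},$$

and the right side is bounded away from 0 uniformly in $\sigma$.

For $q\in(0,1]$, the functions

$$\Delta_q(y):=U'(x)y-\frac{U(x+qy)-U(x)}q$$

satisfy $0\le\Delta_q\le\Delta_1$ and tend to 0 locally uniformly as $q\downarrow0$. By (5), the family $\Delta_1(\Gamma_\sigma)$ is uniformly integrable. Hence $\sup_\sigma E\Delta_q(\Gamma_\sigma)\to0$, and $\inf_\sigma EU(x+q\Gamma_\sigma)>U(x)$ for small $q$.

Now let $H\in\mathcal A(x)$ be sell-only after $t'$, and write $S=S^{\sigma_0}$. The martingale measure $Q$ from Section 2 agrees with $P$ on $\mathcal F_{t'}$ and has $EV(dQ/dP)<\infty$. Admissibility for the pair $((1-\lambda)S,Q)$ shows that

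$$J:=W^x_{t'}(\sigma_0,H)+(1-\lambda)\phi_{t'}S_{t'}$$

is integrable with $EJ\le x$.

The driftless price $\bar S:=\mathcal E(Y^{\sigma_0})$ is a $P$-martingale that dominates $S$ and agrees with it at $t'$. The measure $d(-\phi)$ on $(t',T]$ is nonnegative, adapted and has mass $\phi_{t'}$. Thus

$$E\Big[\int_{(t',T]}S\,d(-\phi)\,\Big|\,\mathcal F_{t'}\Big]\le E[\bar S_T\phi_{t'}\mid\mathcal F_{t'}]=\phi_{t'}S_{t'} .$$

By (2) and Jensen's inequality, $EU(X^{\sigma_0}(H))\le EU(J)\le U(x)$. So $H$ is not optimal. $\square$

**Corollary 4.5.** *Let Assumption 4.1 hold, let $\Theta=\Theta^{box}$, and put*

$$\kappa:=\limsup_{y\to\infty}\frac{\log\ell(y)}{(\log y)^2},\qquad t^*:=\frac2{\kappa(\overline\sigma-\underline\sigma)^2}\in[0,\infty].$$

*If $t^*<T$, every strategy of finite worst-case utility is sell-only after $t^*$. If $0<t<\min(t^*,T)$, buying any fixed number of shares at $t$ on $\{|B_t|\le1\}$ and selling them at $T$ is admissible and has finite worst-case utility.*

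*Proof.* We have $\kappa=\limsup_N\log N/(\log y_N)^2$. By Lemma 2.6, the set $\Sigma^{band}$ has $\Lambda_t=d\sqrt{2\kappa t}$, which exceeds 1 exactly when $t>t^*$. Apply Theorem 4.4(i) to $\{\underline\mu\}\times\Sigma^{band}$, along a sequence $t\downarrow t^*$.

Let $t<t^*$, and let $\sigma_0$ be the midpoint of the band. For any $\theta=(\mu,\sigma)\in\Theta^{box}$, put $Y:=Y_t^{\sigma-\sigma_0}$. On $\{|B_t|\le1\}$ we have $S^\theta_t\le Ce^{Y}$, with $C$ independent of $\theta$. The exponential martingale inequality gives

$$P(Y>y)\le\exp\big(-y^2/(2d^2t)\big),\qquad y>0 .$$

Choose $\kappa<\kappa'<1/(2d^2t)$. Then $\ell(y)\le C'\exp(\kappa'(\log y)^2)$ for $y\ge1$. Hence $E[\ell(|x|+qS_t^\theta);|B_t|\le1]$ is bounded in $\theta$ for each $q>0$. Admissibility follows from Remark 4.2. $\square$

Thus $t^*=0$ for exponential utility, and $t^*=\infty$ when $\ell$ grows polynomially. If $\ell(y)=\exp(\kappa(\log y)^2)$ for large $y$, with $0<\kappa<\infty$, then $t^*$ is finite and positive. For exponential utility a finite positive threshold arises at the critical regularity instead.

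**Corollary 4.6.** *Let $U(z)=1-e^{-z}$ and $\Sigma=\Sigma^{\alpha,L}$. Among admissible strategies of finite worst-case utility:*

- *if $\alpha<1/2$, all are sell-only after time 0;*
- *if $\alpha=1/2$, all are sell-only after $22/L$ (when this is less than $T$), and for every $0<t<\min(2/(3L),T)$ one of them buys at $t$;*
- *if $\alpha>1/2$, for every $t\in(0,T)$ one of them buys at $t$.*

*Proof.* Here $\log y_N\sim\log\log N$. Combine Lemma 2.6 with Theorem 4.4. $\square$

We finish with a lower bound on the minimax gap.

**Corollary 4.7.** *Let $\mu$ and $\sigma_0$ be constants with $0<\underline\mu\le\mu\le\overline\mu$ and $\beta:=1-2\mu/\sigma_0^2>0$. Let $\Sigma\ni\sigma_0$ be convex and nowhere GB, and let $\{\mu\}\times\Sigma\subset\Theta\subset\Theta^{box}$. There are $c,h>0$, depending only on $\lambda,\underline\mu,\overline\mu,\overline\sigma$, with the following properties.*

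*(a) For $U=\log$ and $x>0$, with the admissible class of Section 3,*

$$u(x)\le\log x+1/\beta,\qquad\inf_{\theta\in\Theta}u^\theta(x)\ge\log x+c\lfloor T/h\rfloor .$$

*(b) For $U(z)=1-e^{-z}$, if $\Lambda_t=\infty$ for all $t>0$,*

$$U^{-1}(u(x))\le x-\log\big(1-(1-\lambda)^\beta\big),\qquad\inf_{\theta\in\Theta}u^\theta(x)\ge U\big(x+c\lfloor T/h\rfloor\big).$$

*The condition in (b) holds for $\Sigma^{band}$, and for $\Sigma^{\alpha,L}$ with $\alpha<1/2$.*

*Proof.* By Theorems 3.1 and 4.4, only strategies that are sell-only after 0 matter. Let $S^*$ be the maximum of $S^{\sigma_0}$ over $[0,T]$. The classical formula for the all-time maximum of Brownian motion with negative drift gives $P(S^*>y)\le y^{-\beta}$ for $y\ge1$. By (2),

$$X^{\sigma_0}(H)\le x+H_0\big((1-\lambda)S^*-1\big),\qquad H_0\ge0 .$$

In (a) we also have $H_0\le x$. So the right side is at most $xS^*$, and $E\log S^*\le1/\beta$. In (b) the right side is at most $x$ on $\{S^*\le1/(1-\lambda)\}$, an event of probability at least $1-(1-\lambda)^\beta$. This proves the upper bounds.

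For the lower bounds, choose $h$ with $(1-\lambda)e^{\underline\mu h}=2$. Fix $\theta\in\Theta^{box}$ and put

$$\Gamma_k:=(1-\lambda)S^\theta_{(k+1)h}/S^\theta_{kh}-1\ge-1 .$$

Then

$$E[\Gamma_k\mid\mathcal F_{kh}]\ge1,\qquad E[\Gamma_k^2\mid\mathcal F_{kh}]\le v:=1+e^{(2\overline\mu+\overline\sigma^2)h}.$$

Set $\pi:=1/(2v)$ and $c:=\pi/2$. For $y\ge-1/2$ we have $\log(1+y)\ge y-y^2$ and $e^{-y}\le1-y+y^2$. Therefore

$$E[\log(1+\pi\Gamma_k)\mid\mathcal F_{kh}]\ge c,\qquad E[e^{-\pi\Gamma_k}\mid\mathcal F_{kh}]\le e^{-c}.$$

In each of the $\lfloor T/h\rfloor$ periods, make one round trip. In (a) invest the fraction $\pi$ of current wealth, and in (b) the amount $\pi$. These strategies are admissible in model $\theta$ and give the stated bounds. $\square$

The corollary applies to every $\Sigma_\delta$ with $\delta>0$, with the same constants. For large $T$, the value is therefore discontinuous at $\delta=0$ for both utilities.

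## 5 Conclusions

Existence of an optimizer in [5] needs no structural condition on the family of models. For convex volatility classes, the possibility of rebalancing does need one, and Gaussian boundedness describes it. The robust Black–Scholes model with constant parameters lies on the GB side, while bands and Hölder balls of exponent at most 1/2 lie on the other.

The restriction comes from holding the same number of shares in all models. The proofs that purchases are impossible use neither the adaptedness of the strategy nor $\lambda>0$. By contrast, the rules in the proof of Corollary 4.7 depend only on the observed price and succeed in every model.

Corollary 4.7 also rules out a duality formula obtained by minimizing single-model dual bounds over $\theta$, since each such bound dominates $u^\theta(x)$. It does not exclude dual formulations that mix models, as in [4]. We have not decided the boundary case $\Lambda_t=1$, and we have not treated frictionless strategies of infinite variation.

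## 6 Appendix

### 6.1 Maxima of Wiener integrals

We use three standard facts; see [3, Section 2.5 and Theorem 5.8]. If $M$ is the maximum of $N$ centred jointly Gaussian variables with variances at most $v$, then

$$EM\le\sqrt{2v\log N},\qquad\operatorname{Var}M\le v,\qquad P(M>EM+y)\le e^{-y^2/(2v)}\quad(y>0). \tag{6}$$

**Lemma 6.1.** *Let $F$ be a finite nonempty set of deterministic functions bounded by $\overline\sigma$, and let $I=[a,a']$. Put $r:=r_I(F)$ and $M_s:=\max_{f\in F}\int_a^sf\,dB$. Then*

$$E(M_{a'}-r)^2\le b,\qquad P(M_{a'}>r+y)\le e^{-y^2/(2b)},\qquad E\Big[\big((\sup_{s\in I}M_s-r)^+\big)^2\Big]\le4b .$$

*The same holds for $-B$, with the same $r$.*

*Proof.* The first two bounds follow from (6). The process $M$ is a submartingale, so $M_s-r\le E[M_{a'}-r\mid\mathcal F_s]$. Doob's inequality gives the third bound. The last assertion follows by symmetry. $\square$

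### 6.2 Approximation of arbitrary paths

Let $C_0$ be the space of continuous functions on $[0,T]$ that vanish at 0.

**Lemma 6.2.** *Let $\Sigma$ be as in Assumption 2.2 and nowhere GB. Let $K\subset C_0$ be compact and $\varepsilon\in(0,1)$. There is a finite set $G\subset\varepsilon(\Sigma-\sigma_0)$ such that*

$$P\Big(\sup_{h\in K}\min_{g\in G}\|Y^g-h\|\le\varepsilon\Big)\ge1-\varepsilon .$$

*Proof.* The sets $\varepsilon(\Sigma-\sigma_0)$ increase with $\varepsilon$. By a finite net and a union bound, it suffices to treat a single function $h$.

Divide $[0,T]$ into consecutive intervals $I_1,\dots,I_m$, on each of which $h$ oscillates by at most $\varepsilon/4$. Let $d_i$ be the increment of $h$ over $I_i$, and choose $s_i\in\{-1,1\}$ with $s_id_i=|d_i|$.

For each $i$, take finite sets $F_i^n\subset\Sigma-\sigma_0$ with $r_i^n:=r_{I_i}(F_i^n)\to\infty$. Let $f_i^n$ maximize $s_i\int_{I_i}f\,dB$ over $F_i^n$, with ties broken in a fixed order. Put

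$$w_i^n:=|d_i|/r_i^n,\qquad g^n:=\sum_{i=1}^mw_i^nf_i^n .$$

The random function $g^n$ takes finitely many values. For large $n$ we have $\sum_iw_i^n\le\varepsilon$, so by convexity these values lie in $\varepsilon(\Sigma-\sigma_0)$. Integrals with a random index again mean the selected member of a finite family of Wiener integrals.

The choice of $f_i^n$ depends only on the increments of $B$ on $I_i$. These are independent of its increments elsewhere. Conditioning on $f_i^n$ and using Doob's inequality, we obtain

$$E\sup_s\Big|\int_0^s1_{I_i^c}f_i^n\,dB\Big|^2\le4b .$$

After multiplication by $w_i^n$, these processes tend to 0 uniformly in probability.

For the contribution of $I_i$ itself, Lemma 6.1, applied to $B$ and to $-B$, gives

$$w_i^n\int_{I_i}f_i^n\,dB\to d_i\ \text{ in probability},\qquad w_i^n\sup_s\Big|\int_0^s1_{I_i}f_i^n\,dB\Big|\le|d_i|+o_P(1).$$

Thus, uniformly for $s\in I_j$,

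$$\Big|Y_s^{g^n}-\sum_{i<j}d_i\Big|\le|d_j|+o_P(1).$$

It follows that $\|Y^{g^n}-h\|\le\varepsilon/2+o_P(1)$. Take for $G$ the set of values of $g^n$, with $n$ large. $\square$

**Corollary 6.3.** *Under the same assumptions on $\Sigma$, there is a countable $\Sigma'\subset\Sigma$ such that, almost surely, $\{S^\sigma:\sigma\in\Sigma'\}$ is uniformly dense among the positive continuous paths starting at 1.*

*Proof.* Let $K_n$ be increasing finite sets with dense union in $C_0$. Let $G_n$ be given by Lemma 6.2 for $K_n$ and $\varepsilon=2^{-n}$, and set $\Sigma':=\sigma_0+\bigcup_nG_n$. By Borel–Cantelli and (3), the paths $\log S^\sigma-\log S^{\sigma_0}$, $\sigma\in\Sigma'$, are a.s. dense in $C_0$. Add $\log S^{\sigma_0}$ and exponentiate. $\square$

### 6.3 Proof of Lemma 2.6

Let $\sigma_0$ be the midpoint of the band and $I$ an interval of positive length.

*Bands.* Centring at $\sigma_0$ and using (6) gives $R_I(N)\le d\sqrt{2|I|\log N}$. For the reverse bound, use the functions $\sigma_0+d\rho_i$, where $\rho_1,\dots,\rho_N$ are Rademacher functions on $I$, extended by zero. The variables $\int_I\rho_i\,dB$ are independent and $N(0,|I|)$-distributed. Their expected maximum is asymptotic to $\sqrt{2|I|\log N}$.

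*Hölder balls, upper bound.* Put $h_j:=t2^{-j}$. For $\sigma\in\Sigma^{\alpha,L}$, let $\sigma^{(j)}$ be the step function obtained by freezing $\sigma$ at the left endpoint of each dyadic interval of level $j$ in $[0,t]$. The difference $\sigma^{(j)}-\sigma^{(j-1)}$ is constant on these intervals and bounded by $Lh_j^\alpha$. Writing $\Delta_{jk}B$ for the corresponding increments, we have

$$\int_0^t\sigma^{(n)}dB\le\overline\sigma|B_t|+L\sum_{j=1}^nh_j^\alpha\sum_k|\Delta_{jk}B| ,$$

and the right side does not depend on $\sigma$. Since $|\sigma-\sigma^{(n)}|\le Lh_n^\alpha$, (6) yields

$$R_t(N)\le\overline\sigma\sqrt t+Lt\sum_{j=1}^nh_j^{\alpha-1/2}+Lh_n^\alpha\sqrt{2t\log N}.$$

If $\alpha>1/2$, letting $n\to\infty$ proves Gaussian boundedness. If $\alpha=1/2$, take $n=\lceil\log_2\log N\rceil$ to get

$$R_t(N)\le\frac{Lt}{\log2}\log\log N+O(1).$$

It remains to note that $1/\log2<3/2$.

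*Hölder balls, lower bound.* Let $\alpha\le1/2$ and $h_j:=|I|2^{-j}$. Let $e_{jk}$ be the tent function of height 1 on the $k$th dyadic interval of level $j$ in $I$, as in the Faber–Schauder system. Define

$$C_\alpha:=\frac2{1-2^{-\alpha}}+\frac2{1-2^{\alpha-1}},$$

$$F_n:=\Big\{\sigma_0+\frac L{C_\alpha}\sum_{j=j_0}^nh_j^\alpha\sum_k\epsilon_{jk}e_{jk}\ :\ \epsilon_{jk}=\pm1\Big\}.$$

Over a distance $h$, the function $\sum_k\epsilon_{jk}e_{jk}$ changes by at most $2\min(1,h/h_j)$. Summing two geometric series gives

$$\sum_j2h_j^\alpha\min(1,h/h_j)\le C_\alpha h^\alpha .$$

For a sufficiently large $j_0$, independent of $n$, the members of $F_n$ also stay in the band. Hence $F_n\subset\Sigma^{\alpha,L}$.

We have $|F_n|\le N_n:=2^{2^{n+1}}$ and $\int e_{jk}^2\,ds=h_j/3$. Maximizing over each sign separately gives

$$R_I(N_n)\ge r_I(F_n)=\frac{L|I|}{C_\alpha}\sqrt{\frac2{3\pi}}\ \sum_{j=j_0}^nh_j^{\alpha-1/2}.$$

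This tends to infinity, so the set is nowhere GB. Also $\log\log N_n\sim n\log2$. For $\alpha<1/2$ the sum grows exponentially in $n$. For $\alpha=1/2$ it equals $n-j_0+1$, and

$$C_{1/2}<14,\qquad\frac{\sqrt{2/(3\pi)}}{14\log2}>\frac1{22}.$$

Taking $I=[0,t]$ completes the proof. $\square$

## References

[1] D. Bartl, A. Neufeld and K. Park. Sensitivity of robust optimization problems under drift and volatility uncertainty. arXiv:2311.11248.

[2] S. Biagini and M. Ç. Pınar. The robust Merton problem of an ambiguity averse investor. *Math. Financ. Econ.* 11, 2017.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[4] H. N. Chau, M. Fukasawa and M. Rásonyi. Super-replication with transaction costs under model uncertainty for continuous processes. arXiv:2102.02298.

[5] H. N. Chau and M. Rásonyi. Robust utility maximisation in markets with transaction costs. *Finance Stoch.* 23, 2019. Numbering follows arXiv:1803.04213.

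[6] C. Czichowsky and R. Huwyler. Robust utility maximisation under proportional transaction costs for càdlàg price processes. arXiv:2211.00532.

[7] Y. Dolinsky and H. M. Soner. Convex duality with transaction costs. *Math. Oper. Res.* 42, 2017.

[8] R. M. Dudley. *Uniform Central Limit Theorems.* Cambridge University Press, 1999.

[9] P. Guasoni, M. Rásonyi and W. Schachermayer. Consistent price systems and face-lifting pricing under transaction costs. *Ann. Appl. Probab.* 18, 2008.

[10] A. Neufeld and M. Nutz. Robust utility maximization with Lévy processes. *Math. Finance* 28, 2018.

[11] E. M. Nikishin. Resonance theorems and superlinear operators. *Russian Math. Surveys* 25, 1970.

[12] M. Rásonyi and A. Meireles-Rodrigues. On utility maximisation under model uncertainty in discrete-time markets. arXiv:1801.06860.

[13] H. M. Soner, S. E. Shreve and J. Cvitanić. There is no nontrivial hedging portfolio for option pricing with transaction costs. *Ann. Appl. Probab.* 5, 1995.
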